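# Minimax Optimal Distributed Gradient Methods via RLC Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained minimization of a sum of smooth convex functions, each held by one node of a network. Fix in advance any finite schedule of gradient evaluations and messages. Links may be directed, delayed or time-varying, and message size is not limited. We prove that the dimension-free minimax error over all randomized first-order algorithms equals the value of an explicit semidefinite program. The error is the duality gap for convex objectives and the squared distance for strongly convex ones. Explicit discretizations of a nonlinear RLC circuit come arbitrarily close to this value.

On undirected graphs, the circuit also gives a closed-form method with one gradient and one broadcast vector per iteration. If the local functions have condition number $\kappa\ge4$, and the Laplacian has condition number below some $\chi\ge4$, it converges with factor $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$. For $\chi>\kappa$, no smaller factor is possible on all such graphs, however many gradients are evaluated between exchanges.

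**Index Terms:** Distributed optimization, oracle complexity, RLC circuits

## I. Introduction

In distributed optimization, the nodes of a network minimize the sum of their objective functions by evaluating local gradients and exchanging messages. Physical networks are a useful source of such algorithms [1]–[3]. Yu and Açıkmeşe [1] discretized an RLC circuit by an Euler-forward scheme and obtained an $\mathcal O(1/k)$ duality gap with one gradient and one exchange per iteration. This is cheaper per iteration than predictor-corrector schemes and the Euler-backward scheme of [2]. They left directed graphs, and faster rates under stronger assumptions, for future work.

How much accuracy a given budget of gradients and messages can buy is only partly understood; see Table I. The methods in [4]–[7] have the optimal order of complexity on the worst graph with a given spectral gap. For a single node, performance estimation [8] has led to exactly optimal methods and matching lower bounds [9]–[13], with a composite extension in [14]. These lower bounds use closed-form solutions of the design problem. On networks, one can analyze a given method or tune a given family [3], [15]–[17], but this does not bound all algorithms. Moreover, optimizing the coefficients of a method is in general posed as a nonconvex problem [18].

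**Table I.** Optimality results for smooth convex or strongly convex objectives.

| Reference | Network | Guarantee |
|---|---|---|
| [1] | undirected | upper bound |
| [3], [15]–[17] | various | analysis or tuning within a family |
| [4]–[7] | worst graph with a given spectral gap | optimal order |
| [9]–[12] | one node | exact minimax error |
| This work | any fixed finite schedule | exact minimax error |

This leads to the following question:

*For a given network and given numbers of gradient evaluations, what is the smallest error that any algorithm can guarantee, and can an explicitly discretized circuit reach it?*

We answer it for unconstrained problems in Euclidean spaces of unrestricted dimension. Our contributions are as follows.

1. We construct a nonlinear RLC cell that uses one gradient and dissipates energy like an Euler-backward step, over a wide range of step sizes (Lemma 3).
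2. For every finite schedule known in advance, we show that the best interconnection of these cells is described by a semidefinite program. Its value is the minimax error of all randomized algorithms with unrestricted messages (Theorems 1 and 2). In particular, adaptivity and randomization give no worst-case advantage over linear methods with precomputed coefficients.
3. For strongly convex objectives on undirected graphs, we give the closed-form method described in the abstract (Theorem 3). Its factor is sharp for $\chi\ge\kappa$ and along a sequence of curves with $\chi<\kappa$ (Theorem 4).

Several ingredients come from earlier work. Absorbing multipliers into step sizes, and the resulting orthogonality conditions, follow [11], [19]. One branch of the cell is Nesterov's momentum, whose dissipation inequality is of the type in [20]. We also use convex interpolation [21], partially ordered queries and random rotations [22], [23], and chain quadratics [4], [24]. The main new step is Lemma 4. It turns any dual solution into a hard function by extending, at each query, either a convex potential or its conjugate. These two extensions match the inductor and the capacitor of the cell exactly.

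After the preliminaries in §II, we present the method in §III, its convergence in §IV and its optimality in §V. We treat undirected graphs in §VI and conclude in §VII.

## II. Preliminaries

All spaces are finite-dimensional and Euclidean, with norm $\|\cdot\|$. We write $\Pi_{\mathcal F}$ for the orthogonal projection onto a subspace $\mathcal F$, and $\mathcal F'\ominus\mathcal F=\mathcal F'\cap\mathcal F^\perp$.

### A. Graphs and schedules

There are $N$ nodes. Node $i$ makes $K_i\ge1$ *queries* $(i,1),\dots,(i,K_i)$ and then produces an *output* $o_i=(i,K_i+1)$. Queries and outputs are called *events*. A query of node $i$ at a point $x$ returns $f_i(x)$ and $\nabla f_i(x)$.

A *schedule* is a strict partial order $\prec$ on the events such that $(i,k)\prec(i,k+1)$ and no output precedes another event. An *algorithm* chooses the point $x_a$ of each event $a$ as a measurable function of a shared random seed and of the answers to the queries $b\prec a$.

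For example, let $d(j,i)$ be the distance from $j$ to $i$ in a directed graph. Then $K$ iterations with one gradient and one exchange each, as in [1], correspond to $K_i=K$ and

$$(j,l)\prec(i,k)\iff k-l\ge\max\{1,d(j,i)\}.\tag{1}$$

Other schedules describe local steps, link delays, unequal node speeds, known time-varying graphs and cyclic incremental methods.

### B. Convex analysis

Let $B_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. For $0\le\mu<\beta$, write $f\in\mathcal C_{\mu,\beta}$ if both $f-\frac\mu2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-f$ are convex. For a closed proper convex function $\varphi$, let $\varphi^*$ be its conjugate and let

$$M_\varphi(x)=\min_p\{\varphi(p)+\tfrac12\|x-p\|^2\}.$$

**Lemma 1** ([25]). *We have $f\in\mathcal C_{\mu,\beta}$ if and only if $f=\frac\mu2\|\cdot\|^2+(\beta-\mu)M_\varphi$ for some closed proper convex $\varphi$. Every $x$ splits uniquely as $x=p+g$ with $g\in\partial\varphi(p)$. Moreover, $M_\varphi(x)=\varphi(p)+\frac12\|g\|^2$ and*

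$$g=\nabla M_\varphi(x)=\frac{\nabla f(x)-\mu x}{\beta-\mu},\qquad p=x-g.\tag{2}$$

**Lemma 2** (Lopsided minimax theorem, [26, Ch. 6]). *Let $\Theta$ be convex and $\mathcal Z$ closed and convex. Let $\mathcal L:\Theta\times\mathcal Z\to\mathbb R$ be convex in its first argument, and concave and continuous in its second. If some $\mathcal L(\vartheta_0,\cdot)$ has compact superlevel sets, then $\inf_\Theta\sup_{\mathcal Z}\mathcal L=\max_{\mathcal Z}\inf_\Theta\mathcal L$.*

## III. Method

The nodes aim to minimize $F=\sum_if_i$ over $\mathbb R^n$. Fix a schedule and constants $R,\zeta>0$.

**Assumption 1.** *Each $f_i$ lies in $\mathcal C_{\mu_i,\beta_i}$. The function $F$ has a minimizer $x^\star$ with $\|x^\star\|\le R$, and the vectors $u_i=\nabla f_i(x^\star)$ satisfy $\sum_i\|u_i\|^2\le\zeta^2$.*

We consider two cases.

- **(D)** $\sum_i\mu_i>0$ and $\operatorname{err}=\sum_i\|x_{o_i}-x^\star\|^2$.
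- **(G)** All $\mu_i=0$ and $\operatorname{err}=\sum_iB_{f_i}(x_{o_i},x^\star)=\sum_i\big(f_i(x_{o_i})-\langle u_i,x_{o_i}\rangle\big)-\min F$.

The error in (G) is the running duality gap of [1] in the unconstrained case. Neither this error nor $u_i$ depends on the choice of minimizer, because

$$F(x)-\min F=\sum_iB_{f_i}(x,x^\star)\ge\sum_i\frac{\|\nabla f_i(x)-u_i\|^2}{2\beta_i}.\tag{3}$$

The *minimax error* of the schedule is

$$\mathcal R=\sup_n\ \inf_{\text{algorithms}}\ \sup_{(f_i)\text{ as in Assumption 1}}\mathbb E[\operatorname{err}].$$

View the pair $(p,g)$ in (2) as the voltage and current of a nonlinear resistor. At the solution, the pair at node $i$ is

$$g_i^\star=\frac{u_i-\mu_ix^\star}{\beta_i-\mu_i},\qquad p_i^\star=x^\star-g_i^\star.\tag{4}$$

Connecting the resistor to a source with voltage $e$ and internal resistance $r$ imposes $p+rg=e$. Unless $r=1$, this is an implicit, Euler-backward equation. We make it explicit by adding two states $\bar p$ and $\bar g$.

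Given $e$ and parameters $0<\lambda\le r\le1/\lambda$, the *cell* queries one point $x$, computes $(p,g)$ from (2), and returns a voltage $v$ and a current $y$:

$$\begin{aligned}
r\ge1:&\quad x=\bar p+(e-\bar p)/r,\quad y=g,\quad v=e-ry,\\
r<1:&\quad x=e+(1-r)\bar g,\quad v=p,\quad y=(e-v)/r,\\
\text{update}:&\quad \bar p^+=(1-\lambda)\bar p+\lambda v,\quad \bar g^+=(1-\lambda)\bar g+\lambda y.
\end{aligned}\tag{cell}$$

In both cases $v+ry=e$. Substituting $x=p+g$ gives

$$v=p+(r-1)(p-\bar p)\ \text{ if }r\ge1,\qquad y=g+(r^{-1}-1)(g-\bar g)\ \text{ if }r<1.\tag{5}$$

The first case places a nonlinear inductor in series with the resistor. The second places a nonlinear capacitor in parallel with it.

We now connect the cells. Give each query $a=(i,k)$ weights $w_a,m_a$, and let $W_a=\sum_{l\le k}w_{(i,l)}$. We require

$$w_a>0,\qquad w_a^2/W_a\le m_a\le W_a.\tag{6}$$

Choose also real coefficients $H_{ab}$ for $b\prec a$. At query $a$, node $i$ runs its cell with

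$$e_a=\frac1{w_a}\sum_{b\prec a}H_{ab}y_b,\qquad\lambda_a=\frac{w_a}{W_a},\qquad r_a=\frac{m_a}{w_a}.\tag{opt-RLC}$$

Condition (6) says that $\lambda_a\le r_a\le1/\lambda_a$. At a node's first query $\lambda_a=r_a=1$, so the initial states play no role.

In case (D), node $i$ outputs $x_{o_i}=\sum_{b\prec o_i}H_{o_ib}y_b$. In case (G), the output event also has weights, subject to

$$0<w_{o_i}\le m_{o_i}=\beta_i\le w_{o_i}+W_{(i,K_i)}.\tag{7}$$

The node computes $e_{o_i}$ and $r_{o_i}\ge1$ as in (opt-RLC) and outputs the point $x$ in the first line of (cell). The corresponding $v_{o_i}$ and $y_{o_i}$ appear only in the analysis.

It remains to choose the parameters. Let $\mathcal A$ be the set of queries in case (D), and of all events in case (G). Define

$$Q=Q_0+\sum_{a=(i,k)\in\mathcal A}\Big\langle\sum_{b\prec a}H_{ab}y_b-m_ay_a-w_ap_i^\star,\ y_a-g_i^\star\Big\rangle,\tag{8}$$

where

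$$Q_0=\sum_i\Big\|\sum_{b\prec o_i}H_{o_ib}y_b-x^\star\Big\|^2\ \text{ in (D)},\qquad Q_0=\sum_i\frac{\beta_i}2\|y_{o_i}-g_i^\star\|^2\ \text{ in (G)}.$$

By (4), $Q$ is a quadratic form in $(x^\star,u,y)$. Let $\mathcal P$ be the infimum in the following program.

$$\begin{aligned}
\underset{w,m,H,\tau}{\text{minimize}}\quad&\tau_1R^2+\tau_2\zeta^2\\
\text{subject to}\quad&\tau_1,\tau_2\ge0,\quad(6),\quad\text{and (7) in case (G)},\\
&Q\le\tau_1|x^\star|^2+\tau_2\textstyle\sum_i|u_i|^2\ \text{ for all scalar }(x^\star,u,y)\text{ with }\sum_iu_i=0.
\end{aligned}\tag{9}$$

The last constraint is a linear matrix inequality, after a Schur complement in case (D). Condition (6) consists of linear and second-order cone constraints. So (9) is a semidefinite program whose matrix order is linear in the number of events.

## IV. Convergence

Fix a node, drop its index, and let $\varphi$ be given by Lemma 1. The energy stored in its cell is $V=\Phi(\bar p)+\Psi(\bar g)$, where

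$$\Phi(p)=\varphi(p)-\varphi(p^\star)-\langle g^\star,p-p^\star\rangle,\qquad\Psi(g)=\varphi^*(g)-\varphi^*(g^\star)-\langle p^\star,g-g^\star\rangle.$$

Both functions are convex and nonnegative. The next lemma bounds the stored energy by the power supplied to the cell.

**Lemma 3.** *If $V<\infty$, one step of (cell) satisfies*

$$V^+\le(1-\lambda)V+\lambda\langle v-p^\star,y-g^\star\rangle.\tag{10}$$

*If $\lambda=1$, this holds for arbitrary states, with the first term omitted.*

*Proof.* Fenchel's equality gives $\Phi(p)+\Psi(g)=\langle p-p^\star,g-g^\star\rangle$. This settles the case $\lambda=r=1$.

Let $r\ge1$. Since $g-g^\star\in\partial\Phi(p)$, equation (5) gives

$$\langle v-p^\star,y-g^\star\rangle\ge r\Phi(p)-(r-1)\Phi(\bar p)+\Psi(g).\tag{11}$$

The right side of (10) is therefore at least

$$(1-\lambda r)\Phi(\bar p)+\lambda r\Phi(p)+(1-\lambda)\Psi(\bar g)+\lambda\Psi(g).$$

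By (5), $\bar p^+=(1-\lambda r)\bar p+\lambda rp$. Since $\lambda r\le1$, convexity proves (10). For $r<1$, exchange the roles of voltages and currents, replace $\varphi$ by $\varphi^*$, and replace $r$ by $1/r$. ∎

**Theorem 1** (Upper bound). *Suppose Assumption 1 holds, in case (D) or (G). For any feasible point of (9), the method (opt-RLC) satisfies $\operatorname{err}\le\tau_1R^2+\tau_2\zeta^2$ in every dimension. Hence $\mathcal R\le\mathcal P$.*

*Proof.* Let $V_i$ be the energy of node $i$ after its last query. Multiply (10) by $W_a$ and sum over the queries of the node. The sum telescopes to

$$0\le W_{(i,K_i)}V_i\le\sum_{a=(i,k),\,k\le K_i}w_a\langle v_a-p_i^\star,y_a-g_i^\star\rangle.\tag{12}$$

Since $w_av_a=\sum_{b\prec a}H_{ab}y_b-m_ay_a$, these summands are those of (8). In case (D), it follows that $\operatorname{err}=Q_0\le Q$.

In case (G), let $(p,g)$ split the output point. Multiplying (11) by $w_{o_i}$ and using (7) gives

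$$\beta_i\Phi(p)\le w_{o_i}\langle v_{o_i}-p_i^\star,y_{o_i}-g_i^\star\rangle+W_{(i,K_i)}V_i.$$

By Lemma 1, $B_{f_i}(x_{o_i},x^\star)=\beta_i\Phi(p)+\frac{\beta_i}2\|y_{o_i}-g_i^\star\|^2$. Together with (12), this again gives $\operatorname{err}\le Q$.

Finally, apply the last constraint of (9) to each coordinate and sum. ∎

**Remark 1.** Take one node, one query and $\beta=1$ in case (G). Some $H$ satisfies the matrix inequality exactly when $\tau_1\ge\max\{w_1/4,\,w_2^2/2\}$, and (7) requires $w_1+w_2\ge1$. Thus $\mathcal P=R^2/8$, which agrees with [9], [10].

## V. Minimax Optimality

We prove $\mathcal R\ge\mathcal P$ in three steps. Lemma 4 builds functions whose gradients stay in prescribed subspaces. Lemma 5 shows that such subspaces constrain every algorithm. Duality for (9) then supplies the subspaces.

**Lemma 4.** *Let $\mathcal F_1\subseteq\mathcal F_1^+\subseteq\mathcal F_2\subseteq\dots\subseteq\mathcal F_K^+\subseteq\mathcal F_{K+1}$ be subspaces. Let $p^\star,g^\star,y_1,\dots,y_{K+1}$ be vectors with $y_k\in\mathcal F_k^+$ for $k\le K$ and $y_k-g^\star\perp\mathcal F_k$ for $k\le K+1$. Suppose that*

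$$\Gamma:=\inf\Big\{-\sum_{k\le K}\langle m_ky_k+w_kp^\star,y_k-g^\star\rangle:\ (w,m)\text{ satisfies (6)},\ W_K=1\Big\}\ge0.\tag{13}$$

*Put $\Gamma'=\min\{\Gamma,\langle p^\star,g^\star-y_{K+1}\rangle\}$. Then there is a closed proper convex $\varphi$ such that*

1. *$\nabla M_\varphi(p^\star+g^\star)=g^\star$;*
2. *$\nabla M_\varphi(\mathcal F_k)\subseteq\mathcal F_k^+$ for $k\le K$;*
3. *$B_{M_\varphi}(x,p^\star+g^\star)\ge\Gamma'+\frac12\|g^\star\|^2-\frac12\|y_{K+1}\|^2$ for all $x\in\mathcal F_{K+1}$.*

*Proof.* We fix the answers on $\mathcal F_1,\mathcal F_2,\dots$ in turn. Along the way we track one number that controls whether $(p^\star,g^\star)$ can still be added.

A *triple* of a closed proper convex function $\varphi$ is $(p,g,\alpha)$ with $\alpha=\varphi(p)$ and $g\in\partial\varphi(p)$. A set $\mathcal T$ is *consistent* if its elements are triples of one such function. In that case they are also triples of

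$$\varphi_{\mathcal T}=\sup_{(p,g,\alpha)\in\mathcal T}\{\alpha+\langle g,\cdot-p\rangle\}.$$

Define

$$A(\mathcal T)=\varphi_{\mathcal T}(p^\star),\qquad A'(\mathcal T)=\sup_{(p,g,\alpha)\in\mathcal T}\{\langle g^\star,p\rangle-\alpha\},\qquad S=A+A'.$$

*Conjugation* replaces each triple by $(g,p,\langle p,g\rangle-\alpha)$ and exchanges $p^\star$ with $g^\star$. It preserves consistency and exchanges $A$ with $A'$, so it preserves $S$.

We construct consistent sets $\emptyset=\mathcal T_0\subseteq\dots\subseteq\mathcal T_K$ with the following properties for $k\ge1$:

- All $p,g$ in $\mathcal T_k$ lie in $\mathcal F_k^+$.
- Every $x\in\mathcal F_k$ equals $p+g$ for a triple in $\mathcal T_k$.
- The values $A_k,A_k',S_k$ at $\mathcal T_k$ are finite.

For the empty set, use $A_0'=0$ and $A_0=S_0=-\infty$.

*Part 1) One extension.* Let $\Pi=\Pi_{\mathcal F_k}$ and $c=\langle\Pi p^\star,\Pi g^\star\rangle$. Let $\pi$ and $\gamma$ be the projections of $p^\star$ and $g^\star$ onto $\mathcal F_k^+\ominus\mathcal F_k$. For $\nu\in\mathcal F_k^+\ominus\mathcal F_k$, put

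$$\varphi_\nu(p)=\max\{\varphi_{\mathcal T_{k-1}}(p),\ \langle\Pi g^\star+\nu,p\rangle-A'_{k-1}\}.$$

Let $\mathcal T_k$ consist of all triples of $\varphi_\nu$ with $p+g\in\mathcal F_k$. An old triple has $p,g\in\mathcal F_k$, so the new affine piece is at most $\alpha$ at $p$. Thus $\mathcal T_{k-1}\subseteq\mathcal T_k$. By Lemma 1, every $x\in\mathcal F_k$ is represented.

Each subgradient of $\varphi_\nu$ lies in the closed convex hull of its slopes, and hence in $\mathcal F_k+[0,1]\nu$. So each triple in $\mathcal T_k$ has $(I-\Pi)g=t\nu$ and $(I-\Pi)p=-t\nu$ for some $t\in[0,1]$. In particular, $p,g\in\mathcal F_k^+$.

Tangents lie below $\varphi_\nu$, and $\varphi_\nu$ lies above its new piece. These two facts give

$$A_k\le\max\{A_{k-1},\ c+\langle\nu,\pi\rangle-A'_{k-1}\},\qquad A'_k\le A'_{k-1}+\max_{t\in[0,1]}t\langle\nu,\nu-\gamma\rangle.$$

Adding them, we obtain

$$S_k\le\max_{\lambda,t\in[0,1]}\big\{(1-\lambda)S_{k-1}+\lambda c+\lambda\langle\nu,\pi\rangle+t\langle\nu,\nu-\gamma\rangle\big\}.$$

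For $k=1$, here and below, $\lambda$ is fixed at $1$ and the first term is omitted.

The right side is coercive in $\nu$, and we choose a minimizer. By Lemma 2, there are $\lambda,t\in[0,1]$ with

$$S_k\le(1-\lambda)S_{k-1}+\lambda c-J(\lambda,t),\qquad J(\lambda,t)=\sup_\nu\{-\lambda\langle\nu,\pi\rangle-t\langle\nu,\nu-\gamma\rangle\}.\tag{14}$$

For $t>0$, we have $J(\lambda,t)=\|t\gamma-\lambda\pi\|^2/(4t)$. The value $J(\lambda,0)$ is $0$ if $\lambda\pi=0$, and $+\infty$ otherwise.

*Part 2) Choosing between the potential and its conjugate.* We show that (14) can be achieved with $\lambda^2\le t\le1$.

If $\|\pi\|\ge\|\gamma\|$, then $J(\lambda,\cdot)$ is nonincreasing on $[0,\lambda]$. We may therefore take $t\ge\lambda\ge\lambda^2$.

If $\|\pi\|<\|\gamma\|$, conjugate $\mathcal T_{k-1}$, apply the previous case, and conjugate back. This exchanges $\pi$ with $\gamma$ and leaves $c$ unchanged. It gives parameters $\lambda\le t'\le1$. If $\lambda=0$, then $S_k\le S_{k-1}$, which is (14) with $t=0$. If $\lambda>0$, put $t=\lambda^2/t'\in[\lambda^2,\lambda]$. Then (14) holds because

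$$\frac{\|t'\pi-\lambda\gamma\|^2}{4t'}=\frac{\|t\gamma-\lambda\pi\|^2}{4t}.$$

*Part 3) Summation.* Call the resulting parameters $\lambda_k,t_k$. The vector $\nu=y_k-\Pi g^\star$ lies in $\mathcal F_k^+\ominus\mathcal F_k$. Inserting it in the supremum in (14) gives

$$S_k\le(1-\lambda_k)S_{k-1}+\lambda_k\langle y_k,p^\star\rangle+t_k\langle y_k,y_k-g^\star\rangle.$$

Set $W_K=1$, $W_{k-1}=(1-\lambda_k)W_k$, $w_k=\lambda_kW_k$ and $m_k=t_kW_k$. Then $W_0=0$, and the weights are nonnegative with $w_k^2\le m_kW_k$ and $m_k\le W_k$.

These conditions define a convex cone. Adding a small multiple of any solution of (6) shows that $(w,m)$ is a limit of solutions of (6). Multiplying the recursion by $W_k$, summing, and using (13) therefore gives

$$\langle p^\star,g^\star\rangle-S_K\ge\Gamma\ge0.$$

*Part 4) The final function.* Let $b=\langle p^\star,g^\star\rangle-A_K$, so that $b\ge A'_K+\Gamma$. Define

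$$\varphi(p)=\max\{\varphi_{\mathcal T_K}(p),\ \langle g^\star,p\rangle-b,\ \langle y_{K+1},p\rangle-b+\Gamma'\}.$$

A triple in $\mathcal T_K$ has $p\in\mathcal F_{K+1}$, so both affine pieces are at most $\langle g^\star,p\rangle-A'_K\le\alpha$ there. It therefore remains a triple of $\varphi$, which proves claim 2.

At $p^\star$, the first two entries equal $A_K$ and the third is no larger. Hence $g^\star\in\partial\varphi(p^\star)$, which proves claim 1.

The tangent of $M_\varphi$ at $p^\star+g^\star$ is $\langle g^\star,x\rangle-b-\frac12\|g^\star\|^2$. The third entry gives $M_\varphi(x)\ge\langle y_{K+1},x\rangle-b+\Gamma'-\frac12\|y_{K+1}\|^2$. Subtracting on $\mathcal F_{K+1}$ proves claim 3. ∎

**Lemma 5.** *Let $(f_i)$ satisfy Assumption 1 on a space $\mathcal X$. Suppose each event $a$ has a subspace $\mathcal F_a$, and each query $a=(i,k)$ has a subspace $\mathcal F_a^+\supseteq\mathcal F_a$, such that*

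$$\nabla f_i(\mathcal F_a)\subseteq\mathcal F_a^+,\qquad\mathcal F_a^+\subseteq\mathcal F_{a'}\ \text{ whenever }a\prec a'.$$

*Then $\mathcal R\ge\varrho$, where $\varrho$ is the infimum of $\operatorname{err}$ over outputs $x_{o_i}\in\mathcal F_{o_i}$.*

*Proof.* We embed the instance by an isometry $U:\mathcal X\to\mathbb R^n$, perturb it so that small components in unknown directions reveal nothing, and choose $U$ at random. Write $z=U^\top x$ and $[x]=(1+\|x\|^2)^{1/2}$. For small $\varepsilon>0$, put

$$\delta^2=\frac{\varepsilon^2\exp(-1/\varepsilon)}{2\max_iK_i}.$$

All $O(\cdot)$ and $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in $x$, $n$ and $U$.

*Part 1) Perturbation.* Fix a node and drop its index. Let $h=M_\varphi$ be given by Lemma 1. Put $h^k=h\circ\Pi_{\mathcal F_k^+}$ for $k\le K$, and $h^{K+1}=h$.

The difference $d_k=h^{k+1}-h^k$ has a 1-Lipschitz gradient. Both $d_k$ and $\nabla d_k$ vanish on $\mathcal F_k$. With $s_k=\operatorname{dist}(z,\mathcal F_k)$, it follows that

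$$|d_k(z)|\le s_k^2/2,\qquad\|\nabla d_k(z)\|\le s_k.\tag{15}$$

Let $P_l$ project onto $\mathcal F_{l+1}\ominus\mathcal F_l$ for $l<K$, and let $P_K$ project onto $\mathcal F_K^\perp$. Fix a smooth function $\xi$ on $[0,\infty)$ with $0\le\xi(t)\le t$, $\xi(t)=0$ for $t\le1$, and $\xi(t)=t$ for $t\ge2$. Fix a smooth nondecreasing function $\eta$ that equals $0$ on $[-\infty,-1]$ and $1$ on $[0,\infty)$. Define

$$q_k=\delta^2\sum_{l\ge k}\xi\Big(\frac{\|P_lz\|^2}{\delta^2[x]^2}\Big),\qquad\eta_k=\eta\Big(\varepsilon\ln\frac{q_k}{\varepsilon^2}\Big),\qquad\tilde h(x)=h^1(z)+\sum_{l=1}^K\eta_l\,d_l(z).\tag{16}$$

We have $q_k\le s_k^2/[x]^2\le q_k+2K\delta^2$. Since $\xi'(t)$ and $t\xi''(t)$ are bounded, we also have $\nabla q_k=O(s_k/[x]^2)$ and $\nabla^2q_k=O(1/[x]^2)$.

Wherever $\eta_k>0$, the choice of $\delta$ gives $q_k\ge2K\delta^2$, and so $s_k^2/[x]^2\le2q_k$. Therefore

$$\nabla\eta_k=O(\varepsilon/s_k),\qquad\nabla^2\eta_k=O(\varepsilon/s_k^2).$$

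The gradient of $\tilde h$ is locally Lipschitz, and $1\ge\eta_1\ge\dots\ge\eta_K\ge0$. By (15), its Hessian is almost everywhere a convex combination of the Hessians of $h^k\circ U^\top$, plus a term of norm at most $C\varepsilon$. We take the same $C>0$ for all nodes. Hence

$$\hat f_i=\frac{\mu_i}2\|\cdot\|^2+(\beta_i-\mu_i)\frac{\tilde h_i+\frac{C\varepsilon}2\|\cdot\|^2}{1+2C\varepsilon}\in\mathcal C_{\mu_i,\beta_i}.$$

Wherever $\eta_k<1$, we have $s_k^2\le2\varepsilon^2[x]^2$. So $\tilde h-h\circ U^\top$ is $O(\varepsilon^2[x]^2)$, and its gradient is $O(\varepsilon[x])$.

*Part 2) The perturbed minimizer.* Let $\hat x$ minimize $\hat F=\sum_i\hat f_i$, and put $\hat u_i=\nabla\hat f_i(\hat x)$. In case (D), strong convexity gives $\hat x=Ux^\star+O(\varepsilon)$ and $\hat u_i=Uu_i+O(\varepsilon)$.

In case (G), take $x^\star$ to be the minimizer of $F$ of least norm. With $c_i=C\beta_i/2$,

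$$(1+2C\varepsilon)\hat f_i(x)=f_i(z)+c_i\varepsilon\|x\|^2+O(\varepsilon^2[x]^2).\tag{17}$$

Thus $\hat F$ is coercive and $\hat x$ exists. Comparing $\hat x$ with $Ux^\star$ gives

$$0\le F(U^\top\hat x)-\min F\le\varepsilon\sum_ic_i\big(\|x^\star\|^2-\|\hat x\|^2\big)+O(\varepsilon^2[\hat x]^2).$$

It follows that $\|\hat x\|\le\|x^\star\|+o(1)$, and that every limit point of $U^\top\hat x$ minimizes $F$. The choice of $x^\star$ then forces $\|\hat x\|\to\|x^\star\|$, so the right side is $o(\varepsilon)$. By (3), $\hat u_i=Uu_i+o(\sqrt\varepsilon)$.

In both cases, $(\hat f_i)$ satisfies Assumption 1 with $R$ and $\zeta$ multiplied by $1+o(1)$. Rescaling $f_i$ to $c^2f_i(\cdot/c)$ shows that $\mathcal R$ is homogeneous of degree two in $(R,\zeta)$. So this factor has no effect in the limit.

*Part 3) Random embedding.* Fix an algorithm and its seed, and draw $U$ uniformly. Consider an auxiliary run in which query $a=(i,k)$ is answered after deleting all terms with $l\ge k$ from the sums in (16). The function used for this answer depends on $U$ only through $U|_{\mathcal F_a^+}$. By induction along $\prec$, each point $x_a$ of this run depends only on $U|_{\mathcal F_a}$.

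Given $U|_{\mathcal F_a}$, the rest of $U$ is a uniform isometry into $(U\mathcal F_a)^\perp$. Hence

$$\mathbb E\,\frac{\operatorname{dist}(U^\top x_a,\mathcal F_a)^2}{[x_a]^2}\le\frac{\dim\mathcal X}{n-\dim\mathcal X}.$$

For large $n$, Markov's inequality and a union bound show that, with probability at least $1-\varepsilon$,

$$\operatorname{dist}(U^\top x_a,\mathcal F_a)<\delta[x_a]\quad\text{for all events }a.\tag{18}$$

When (18) holds, the deleted terms vanish near each query point. The true run then coincides with the auxiliary one.

*Part 4) The error.* Assume (18). Let $x=x_{o_i}$ and $z'=\Pi_{\mathcal F_{o_i}}U^\top x$. In case (D),

$$\|z'-x^\star\|\le\|x-Ux^\star\|+\delta\big(1+R+\|x-Ux^\star\|\big).$$

In case (G), equation (17) and $\delta=O(\varepsilon^2)$ give

$$(1+2C\varepsilon)\big(\hat f_i(x)-\langle\hat u_i,x\rangle\big)\ge f_i(z')-\langle u_i,z'\rangle+c_i\varepsilon\|x\|^2-o(\sqrt\varepsilon)\|x\|-O(\varepsilon^2[x]^2).$$

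The last three terms sum to at least $-o(1)$, and $\min\hat F=\min F+o(1)$.

In both cases the error is at least $\varrho-o(1)$ when (18) holds, and it is always nonnegative. Averaging over the seed and $U$ shows that some $U$ gives expected error at least $\varrho-o(1)$. Let $\varepsilon\to0$. ∎

**Theorem 2** (Exact minimax error). *For every schedule as in §II-A and all $R,\zeta>0$, in case (D) and in case (G),*

$$\mathcal R=\mathcal P.$$

*Proof.* By Theorem 1, it suffices to prove $\mathcal R\ge\mathcal P$. Let $\vartheta=(w,m,H,\tau)$ range over the convex set given by all constraints of (9) except the matrix inequality. Regard

$$\mathcal L=Q+\tau_1\big(R^2-\|x^\star\|^2\big)+\tau_2\Big(\zeta^2-\sum_i\|u_i\|^2\Big)$$

as a function of $\vartheta$ and of the Gram matrix $Z\succeq0$ of $x^\star,u_1,\dots,u_{N-1},(y_a)_{a\in\mathcal A}$, where $u_N=-\sum_{i<N}u_i$.

This function is convex in $\vartheta$ and affine in $Z$. Its supremum over $Z$ is $\tau_1R^2+\tau_2\zeta^2$ if $\vartheta$ is feasible, and $+\infty$ otherwise. For $H=0$, the form $Q$ is negative definite in $y$. With large $\tau$, the function $\mathcal L$ then has compact superlevel sets.

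Lemma 2 now gives vectors $x^\star,u_i,y_a$ in some space $\mathcal X$ such that $\mathcal L\ge\mathcal P$ for all $\vartheta$. Varying $\vartheta$ has three consequences.

- Letting $\tau_1$ or $\tau_2$ grow gives $\|x^\star\|\le R$ and $\sum_i\|u_i\|^2\le\zeta^2$.
- For $a=(i,k)\in\mathcal A$, the coefficient $H_{ab}$ is free and enters linearly. So $y_a-g_i^\star\perp y_b$ whenever $b\prec a$.
- The query weights of a node can be scaled up without bound. So its quantity $\Gamma_i$ in (13) is nonnegative.

Put $\mathcal F_a=\operatorname{span}\{y_b:b\prec a\}$, and $\mathcal F_a^+=\mathcal F_a+\mathbb Ry_a$ for queries. Transitivity gives $\mathcal F_a^+\subseteq\mathcal F_{a'}$ whenever $a\prec a'$.

Apply Lemma 4 at each node, taking $y_{o_i}=g_i^\star$ in case (D). Let $f_i=\frac{\mu_i}2\|\cdot\|^2+(\beta_i-\mu_i)M_{\varphi_i}$. Then $\nabla f_i(x^\star)=u_i$, so $x^\star$ minimizes $F$. All hypotheses of Lemma 5 hold, and it remains to show $\mathcal P\le\varrho$. Set $\tau=0$.

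In case (D), let the weights tend to zero. Choose $H_{o_ib}$ so that $\sum_bH_{o_ib}y_b=\Pi_{\mathcal F_{o_i}}x^\star$. This gives

$$\mathcal P\le\sum_i\operatorname{dist}(x^\star,\mathcal F_{o_i})^2=\varrho.$$

In case (G), take $W_{(i,K_i)}=\beta_i-w_{o_i}$. Take the infimum over such query weights and over $w_{o_i}\in(0,\beta_i)$. This gives

$$\mathcal P\le\sum_i\beta_i\Big(\Gamma_i'+\tfrac12\|g_i^\star\|^2-\tfrac12\|y_{o_i}\|^2\Big)\le\varrho,$$

where the last step is claim 3 of Lemma 4. ∎

## VI. A Closed-Form Method on Undirected Graphs

In general, (opt-RLC) relays and stores many currents $y_b$. On undirected graphs, the cell also gives a method with constant memory and one broadcast vector per iteration.

Let every $f_i$ lie in $\mathcal C_{\mu,\beta}$ with $\mu>0$, and put $\kappa=\beta/\mu$. Let $L$ be a weighted Laplacian of a connected undirected graph. Its condition number $\chi_L$ is the ratio of its largest to its smallest nonzero eigenvalue. Choose any $\chi>\chi_L$, and scale $L$ so that its nonzero eigenvalues lie in $(1,\chi)$. Set

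$$t=\frac1{\sqrt{\kappa\chi}},\qquad\rho=\frac{1-t}{1+t},\qquad r=\sqrt{\frac\kappa\chi},\qquad\lambda=1-\rho^2.\tag{19}$$

Each node initializes $(\bar p,\bar g)$ as the pair (2) at $x=0$. Starting from $\sigma^0=\iota^0=\iota^1=0$, the stacked variables evolve for $k\ge1$ by

$$\begin{aligned}
(v^k,y^k)&=\text{result of (cell) at each node, with }e=r\iota^k+2\rho\sigma^{k-1},\\
\sigma^k&=v^k-\rho\sigma^{k-1},\\
\iota^{k+1}&=\iota^k+\rho^2(\iota^k-\iota^{k-1})-\lambda(L\otimes I_n)(\sigma^k-\rho\sigma^{k-1}+ty^k).
\end{aligned}\tag{fast-RLC}$$

**Theorem 3** (Linear convergence). *In this setting, suppose $\sqrt\chi+1/\sqrt\kappa\ge2$ and $\sqrt\kappa+1/\sqrt\chi\ge2$, as is the case when $\kappa,\chi\ge4$. Then (fast-RLC) satisfies*

$$\|v_i^k+y_i^k-x^\star\|\le C\Big(\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\Big)^k$$

*for all $i$ and $k$, where $C$ does not depend on $k$.*

*Proof.* We have $\lambda r=4/(\sqrt\chi+1/\sqrt\kappa)^2\le1$ and $\lambda/r=4/(\sqrt\kappa+1/\sqrt\chi)^2\le1$. So Lemma 3 applies.

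The relation $v+ry=e$ becomes $y^k=\iota^k-(\sigma^k-\rho\sigma^{k-1})/r$. This equation and the last two lines of (fast-RLC) have the constant solution

$$v_i=p_i^\star,\qquad y_i=g_i^\star,\qquad\sigma_i=\frac{p_i^\star}{1+\rho},\qquad\iota_i=\frac{u_i}\beta.$$

Subtract this solution, multiply the variables at time $k$ by $\rho^{-k}$, and take components in an orthonormal eigenbasis of $L$. We keep the same letters. For an eigenvalue $\ell$, the equations become

$$v^k=\sigma^k+\sigma^{k-1},\qquad y^k=\iota^k-\frac{\sigma^k-\sigma^{k-1}}r,\qquad\omega^k-\omega^{k-1}=-a\iota^k,\tag{20}$$

where

$$\omega^k=\iota^{k+1}-\iota^k+b\sigma^k,\qquad a=\frac{4t^2(\ell-1)}{1-t^2},\qquad b=\frac{4t\ell(1-1/\kappa)}{1-t^2}.$$

For $\ell\in(1,\chi)$, both $a$ and $b$ are positive. Define

$$E^k=\frac{\|\sigma^k\|^2}r+\frac{\|\omega^k\|^2}{ab}+\frac{\langle\iota^{k+1},\iota^k\rangle}b.$$

Since $bv^k=\omega^k+\omega^{k-1}-\iota^{k+1}+\iota^{k-1}$, equations (20) give

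$$\langle v^k,y^k\rangle=E^{k-1}-E^k.\tag{21}$$

For $\ell=0$, the component of $\iota^k$ is always zero, by the initialization and $\sum_iu_i=0$. Then (21) holds with $E^k=\|\sigma^k\|^2/r$.

For $\ell\in(1,\chi)$, we check that $E^k$ is positive definite in $(\sigma^k,\iota^k,\iota^{k+1})$. We have

$$4\langle\iota^{k+1},\iota^k\rangle=\|\iota^{k+1}+\iota^k\|^2-\|\omega^k-b\sigma^k\|^2.$$

By the Cauchy–Schwarz inequality,

$$\|\omega-b\sigma\|^2\le(a+br)\Big(\frac{\|\omega\|^2}a+\frac{b\|\sigma\|^2}r\Big),\qquad a+br=\frac{4(\ell/\chi-t^2)}{1-t^2}<4.$$

These two displays give positive definiteness.

By (10) and (21), the total energy $\rho^{-2k}\sum_iV_i^k+\lambda\sum_\ell E_\ell^k$ is nonincreasing. It is finite at $k=0$. The rescaled states are therefore bounded, and by (20) so are the rescaled $v^k$ and $y^k$. Since $p_i^\star+g_i^\star=x^\star$, the claim follows. ∎

**Remark 2.** If $\sqrt{\chi_L}<2-1/\sqrt\kappa$, take $\sqrt\chi=2-1/\sqrt\kappa$. Both conditions of Theorem 3 hold, and $\rho=1-1/\sqrt\kappa$. This is the optimal factor per gradient for a single function [12], [13]. On such graphs, distributing the objective does not slow the linear rate.

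The next result shows that, for the stated parameters, additional local work cannot improve on Theorem 3.

**Theorem 4** (Sharpness). *Let $\kappa,\chi>1$, and let $\rho$ be given by (19). Suppose that either $\chi\ge\kappa$, or*

$$\frac{\sqrt\kappa-\sqrt\chi}{\sqrt\kappa+\sqrt\chi}=\rho^j\quad\text{for some integer }j\ge1.$$

*For every $\varepsilon\in(0,\rho)$, there are a weighted graph with $\chi_L\le\chi+\varepsilon$ and a constant $c>0$ with the following property. Every schedule with $K$ synchronous exchanges on this graph, and any finite numbers of queries, has $\mathcal R\ge c(\rho-\varepsilon)^{2K}$ in case (D).*

*Proof.* We construct a birth–death chain, turn it into a layered graph, and place a quadratic problem on that graph.

*Part 1) The chain.* Put $s=\ln(1/\rho)$, so that $t=\tanh(s/2)$. Write $\mathrm{sh}_d=\sinh(sd)$ and $\mathrm{ch}_d=\cosh(sd)$.

Use the levels $d=-D,-D+1,\dots,D$. If $\chi\ge\kappa$, let $D$ be a large integer. Otherwise let $D=j/2$, so that $\tanh(sD)=\chi t$. Define the upward and downward rates

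$$b_d=\frac{\chi t\,\mathrm{ch}_d-\mathrm{sh}_d}{4\,\mathrm{sh}_{1/2}\,\mathrm{ch}_{d+1/2}},\qquad a_d=b_{-d}.$$

Then $b_d>0$ for $d<D$, and $b_D\ge0$. The addition formulas give

$$\begin{aligned}b_d(\mathrm{sh}_d-\mathrm{sh}_{d+1})+a_d(\mathrm{sh}_d-\mathrm{sh}_{d-1})&=\mathrm{sh}_d,\\ b_d(\mathrm{ch}_d+\mathrm{ch}_{d+1})+a_d(\mathrm{ch}_d+\mathrm{ch}_{d-1})&=\chi\,\mathrm{ch}_d.\end{aligned}\tag{22}$$

Now reset $b_D=a_{-D}=0$, and let $(\Lambda x)_d=b_d(x_d-x_{d+1})+a_d(x_d-x_{d-1})$. The chain is reversible, so $\Lambda$ has real eigenvalues.

The second identity in (22) gives $|\Lambda|\,\mathrm{ch}\le\chi\,\mathrm{ch}$ entrywise. Hence all eigenvalues are at most $\chi$.

On the differences $x_{d+1}-x_d$, the operator $\Lambda$ induces a matrix $\Lambda'$ with nonpositive off-diagonal entries. The first identity gives $\Lambda'q\ge q$ for the positive vector $q_d=\mathrm{sh}_{d+1}-\mathrm{sh}_d$. By Gershgorin's theorem with weights $q$, the nonzero eigenvalues of $\Lambda$ are at least $1$.

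The stationary law $\pi$ is symmetric and satisfies

$$\pi_d(\chi t\,\mathrm{ch}_d-\mathrm{sh}_d)=\pi_{d+1}(\chi t\,\mathrm{ch}_{d+1}+\mathrm{sh}_{d+1}).$$

Multiply by $\mathrm{sh}_d+t\,\mathrm{ch}_d=\mathrm{sh}_{d+1}-t\,\mathrm{ch}_{d+1}$ and sum over $d<D$. Since $\chi t^2=1/\kappa$, we obtain

$$\sum_d\pi_d\big(\mathrm{ch}_d^2/\kappa-\mathrm{sh}_d^2\big)=\pi_D(\chi t\,\mathrm{ch}_D-\mathrm{sh}_D)(\mathrm{sh}_D+t\,\mathrm{ch}_D).$$

The right side is zero if $\chi<\kappa$. If $\chi\ge\kappa$, it tends to zero as $D\to\infty$, because $\pi_{d+1}/\pi_d\to\rho\frac{\chi t-1}{\chi t+1}<\rho^2$. With $\theta=\frac{\kappa-1}{\kappa+1}$, it follows that $\sum_d\pi_d\cosh(2sd)$ equals $1/\theta$ or tends to it.

*Part 2) The graph.* Place $n_d=n_{-d}$ nodes at level $d$, with $n_d/N$ close to $\pi_d$. Join every node of level $d$ to every node of level $d+1$ with weight $N\pi_db_d/(n_dn_{d+1})$.

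On vectors that are constant on each level, the Laplacian is arbitrarily close to $\Lambda$. On zero-sum vectors supported on level $d$, it acts as a scalar close to $a_d+b_d\le\chi$. If this scalar is below $1$, raise it to $1$ by adding a weighted clique within the level. In this way we obtain $\chi_L\le\chi+\varepsilon$.

Define $s_0>0$ by

$$\sum_d\frac{n_d}N\cosh(2s_0d)=\frac1\theta,\tag{23}$$

and put $\rho_0=\exp(-s_0)$. The ratio $(\cosh(2sd)-1)/s^2$ is nondecreasing in $s$. So Part 1 lets us arrange $\rho_0\ge\rho-\varepsilon$.

*Part 3) The functions.* For $M\ge K$, take an orthonormal basis $e_l^\pm$, $0\le l\le M+2D$. Let $\mathcal F_{d,k}$ be spanned by the $e_l^+$ with $l<k+D+d$ and the $e_l^-$ with $l<k+D-d$. Then $\mathcal F_{d,k}\subseteq\mathcal F_{d',k+1}$ whenever $|d-d'|\le1$.

Let $\Sigma_d$ exchange $e^+_{k+D+d}$ with $e^-_{k+D-d}$ for $0\le k\le M$, and vanish on the other basis vectors. Put

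$$\bar x=\sum_l\rho_0^l(e_l^++e_l^-),\qquad\bar y_d=\theta\sum_l\rho_0^l\big(\rho_0^{-2d}e_l^++\rho_0^{2d}e_l^-\big).$$

Give each node at level $d$ a quadratic with gradient

$$\nabla f_i(x)=\frac{\beta+\mu}2\big(x-\theta\Sigma_dx-\Pi_{\mathcal F_{d,0}}\bar y_d\big).$$

This function lies in $\mathcal C_{\mu,\beta}$, and its gradient preserves every $\mathcal F_{d,k}$.

We have $\theta\Sigma_d\bar x+\Pi_{\mathcal F_{d,0}}\bar y_d=\bar y_d+O(\rho_0^M)$. By (23), the average of $\bar y_d$ over the nodes is $\bar x$. Hence $x^\star=\bar x+O(\rho_0^M)$, and for large $M$,

$$\operatorname{dist}(x^\star,\mathcal F_{d,K})\ge\tfrac12\rho_0^{K+2D}.$$

The norms of $x^\star$ and $u_i$ are bounded independently of $K$ and $M$. A fixed rescaling of the linear terms therefore gives Assumption 1. Apply Lemma 5 with $\mathcal F_a=\mathcal F_a^+=\mathcal F_{d,k}$ for events at level $d$ after $k$ exchanges. ∎

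## VII. Conclusion

For unconstrained smooth convex problems and any finite schedule known in advance, one semidefinite program gives the exact dimension-free minimax error in cases (D) and (G). Explicit RLC circuits approach this value, including on directed graphs. On undirected graphs with $\chi\ge\kappa\ge4$, one gradient and one broadcast vector per iteration already give the best worst-case linear rate.

The general method may need long messages, and the lower bounds use high dimension. Constraints, noisy gradients and non-Euclidean geometry are not covered. The best worst-case factor for the pairs $(\kappa,\chi)$ outside these ranges and curves also remains to be determined.
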